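# Weak Convergence of Empirical Copula Processes Given the Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for empirical copula processes exploit the simple structure of the marginal estimators. Under independence, Hoeffding's combinatorial central limit theorem needs no such structure, because it conditions on the two marginal samples.

We prove its analogue under dependence. Suppose that i.i.d. pairs have maximal correlation below one and a copula density in $L_p$ for some $p>3/2$. Given the marginal samples, sums of bounded scores are then asymptotically Gaussian around their conditional means, however the scores depend on those samples. Consequently, the conditionally centered copula process has a Gaussian limit for all marginal estimators that are consistent at the sample points, with no smoothness, rate or entropy condition and no sample splitting. A slightly stronger moment condition gives an explicit expansion around the true copula. For the ordinary empirical copula, the conditional limit theorem holds for every bivariate copula.

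## 1. Introduction

A bivariate distribution $H$ with continuous margins $F$ and $G$ has a unique copula $C$, the distribution function of $(F(X),G(Y))$. Given independent pairs $Z_i=(X_i,Y_i)$, $i\le n$, from $H$, one usually estimates the margins first and then forms
$$\widehat C_n(u,v)=\frac1n\sum_{i=1}^n \mathbb I\{\widehat F(X_i)\le u,\ \widehat G(Y_i)\le v\}. \tag{1.1}$$

Fermanian, Radulović and Wegkamp (2002) treat empirical, smoothed and parametric versions of this scheme by separate arguments. They obtain Gaussian limits when $C$ has continuous partial derivatives, and show that such limits can fail otherwise. Segers (2012) and Bücher, Segers and Volgushev (2014) weaken the smoothness assumption. Radulović, Wegkamp and Zhao (2017) replace the indicators by scores that are smooth or of bounded variation. All these results use the monotonicity of $\widehat F$ and $\widehat G$. The general theory of Van der Vaart and Wellner (2007) asks instead that the estimated functions stay in a class of small entropy. This is hard to check, and may be false, when $X$ and $Y$ are vectors transformed by multivariate ranks, clustering or a fitted embedding.

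We show that it is enough for the estimators to *ignore the pairing*. Let $F_n$, $G_n$ and $H_n$ be the empirical measures, and put $\mathcal M_n=\sigma(F_n,G_n)$. An *array* is a real function on the grid $\{X_1,\dots,X_n\}\times\{Y_1,\dots,Y_n\}$ that depends measurably, and otherwise arbitrarily, on $(F_n,G_n)$. Every linear rank statistic has the form $H_na$ for an array $a$. So does (1.1), whenever $\widehat F$ and $\widehat G$ are computed from the marginal samples. We study
$$S_n(a)=\sqrt n\,(H_n-\overline H_n)a,\qquad \overline H_n=\mathbb E[H_n\mid\mathcal M_n].$$

Under independence the pairing is a uniform permutation given $\mathcal M_n$, and Hoeffding (1951) proved that $S_n(a)$ is asymptotically normal. If $H$ has density $c$ with respect to $F\otimes G$, a pairing $\pi$ instead has probability proportional to $\prod_i c(X_i,Y_{\pi(i)})$. This is the broken sample model; see DeGroot and Goel (1980), Bai and Hsing (2005) and Jiao, Wu and Xu (2025).

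The closest earlier work is Harchaoui, Liu and Pal (2024). They expand $\overline H_nf$ for a fixed function $f$, when $c$ is square integrable and has a spectral gap. The permanent approximation of McCullagh (2014) suggests a route to arbitrary arrays when $c$ is bounded above and below. Square integrability, however, excludes tail dependence (Beare, 2010).

Throughout, $X$ and $Y$ take values in standard Borel spaces and have atomless laws. We consider two such components only. Except in the Appendix, we assume:

**(A)** *$H$ has a density $c$ with respect to $F\otimes G$, the maximal correlation $\rho=\sup_{g,h}\operatorname{corr}(g(X),h(Y))$ is less than one, and $\mathbb E\,c(X,Y)^\gamma<\infty$ for some $\gamma\in(1/2,1]$.*

This covers all nondegenerate Gaussian copulas, and all densities bounded above and below, however rough. It also covers the Clayton (positive parameter), Gumbel and Student (at least two degrees of freedom) copulas. Their densities are at most a constant divided by the distance to the nearest corner, so any $\gamma<1$ will do. They generate reversible, geometrically ergodic Markov chains (Chen, Wu and Yi, 2009), so $\rho<1$ (Roberts and Rosenthal, 1997).

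Section 2 contains the main result, Theorem 5. Hoeffding's variance is the residual mean square of a two-way analysis of variance of the array. Under (A) his theorem remains true for bounded arrays, provided that this analysis is weighted by a truncation of $c$. The approximation has a polynomial rate and holds jointly for many arrays.

Section 3 deduces the conditional weak convergence of (1.1). Section 4 replaces the conditional mean by an explicit expression, under a moment condition whose exponent cannot be lowered below $1/2$.

In the Appendix, we remove (A) for fixed scores and for monotone marginal estimators.

## 2. The combinatorial central limit theorem under dependence

We write $K$ for constants depending only on $H$ and $\gamma$, and take $n$ large. Unmarked integrals are with respect to $F\otimes G$. We choose a version of $c$ all of whose sections integrate to one. Set
$$\eta=\frac{\gamma-1/2}{1+3\gamma},\qquad L=n^{1-3\eta},\qquad k=\lfloor n^{1-\eta}\rfloor .$$
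Then $0<\eta\le1/8$, and
$$L^{-\gamma}=n^{-1/2-\eta},\qquad n^2L\le Kk^3. \tag{2.1}$$

We truncate $c$ and repair its margins. Let $\bar c=c\wedge L$ and $\delta=\int(c-\bar c)$, and define
$$d_1=1-\int\bar c\,dG,\qquad d_2=1-\int\bar c\,dF,\qquad w(x,y)=\frac{\bar c(x,y)+d_1(x)+d_2(y)}{1+\delta}.$$
If $c$ is bounded, then $w=c$ for large $n$.

**Lemma 1.** *We have $0\le w\le3L$, all sections of $w$ integrate to one, and*
$$\delta+\int|w-c|\le KL^{-\gamma},\qquad \int(\bar c^{\,2}+w^2+cw)\le KL^{1-\gamma}.$$
*The operator from $L_2(G)$ to $L_2(F)$ with kernel $w-1$ has norm at most $\rho'=1-(1-\rho)/4$.*

*Proof.* The first assertions follow from $c-\bar c\le L^{-\gamma}c^{1+\gamma}$, $\int|w-c|\le4\delta$, $\bar c\le L^{1-\gamma}c^\gamma$ and $w\le\bar c+2$. If $g(X)$ and $h(Y)$ are centered with unit variance, then
$$2(1-\rho)\le\int(g-h)^2c\le\int(g-h)^2\bar c+2\int g^2d_1\,dF+2\int h^2d_2\,dG\le2(1+\delta)\int(g-h)^2w .$$
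The right side is at most $8(1-\int ghw)$. $\square$

Write $w_{ij}=w(X_i,Y_j)$, and similarly $a_{ij}$. Denote the row and column means of $(w_{ij})$ by $w_{i\cdot}$ and $w_{\cdot j}$. Put
$$\langle a,b\rangle_n=\frac1{n^2}\sum_{i,j}w_{ij}a_{ij}b_{ij},\qquad \|a\|_n^2=\langle a,a\rangle_n .$$
The *fit* of $a$ is its orthogonal projection on the additive arrays $(g\oplus h)(x,y)=g(x)+h(y)$. The *residual* $r_a$ is $a$ minus its fit. The covariance in our limit theorem is
$$\sigma_n(a,b)=\langle r_a,r_b\rangle_n .$$

For $\kappa>0$, let $\Omega_n\in\mathcal M_n$ be the event that
$$|w_{i\cdot}-1|\le n^{-\eta},\quad |w_{\cdot j}-1|\le n^{-\eta}\quad\text{for all } i,j, \tag{2.2}$$
$$\|g\oplus h\|_n^2\ge\kappa\,(F_n\otimes G_n)(g\oplus h)^2\quad\text{for all } g,h. \tag{2.3}$$

**Lemma 2.** *For some $\kappa>0$ we have $\mathbb P(\Omega_n^c)\le Kn^{-2}$. On $\Omega_n$, the fit of any array with $|a|\le1$ can be written as $g\oplus h$, where for $2\le s<\infty$*
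$$\max|g|+\max|h|\le K\log n,\qquad \|g\|_{L_s(F_n)}+\|h\|_{L_s(G_n)}\le K_s\|a\|_n^{2/s}. \tag{2.4}$$

*Proof.* Given $X_i$, the variables $w_{ij}$, $j\ne i$, are independent, have mean one and lie in $[0,3L]$. Also $w_{ii}/n\le3n^{-3\eta}$. By Bernstein's inequality, (2.2) fails with probability at most $Kn\exp(-n^\eta/K)$.

For (2.3) we use Theorem 3.1 of Rudelson and Vershynin (2007). If $\xi_1,\dots,\xi_m$ are i.i.d. vectors with $\|\xi_1\|^2\le M$ and $\|\mathbb E\,\xi_1\otimes\xi_1\|\le1$, then for $0<t<1$
$$\mathbb P\Big\{\Big\|\frac1m\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\Big\|>t\Big\}\le2\exp\Big(-\frac{t^2m}{KM\log m}\Big). \tag{2.5}$$
The bound is free of the dimension, so it holds in separable Hilbert spaces.

Split the indices into three groups of nearly equal size. Consider a block whose $m$ rows and $m'$ columns come from different groups, so that its $X$'s and $Y$'s are independent. As above, its row and column means are uniformly $1+o(1)$, outside an event of probability $O(n^{-2})$. Let $B$ be the block of $(w_{ij}-1)/\sqrt{mm'}$, and fix $t$ with $\rho'^2+2t<1$.

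Apply (2.5) to $\xi_i=w(X_i,\cdot)-1\in L_2(G)$, with $M=3L$. It shows that their Gram matrix, divided by $m$, has norm at most $\rho'^2+t$. Given the $X$'s of the block, apply (2.5) again to the vectors $m^{-1/2}(\xi_i(Y_j))_i$, replaced by zero if the column mean exceeds two. Here $M=6L+1$, and the second moment matrix is dominated by the normalized Gram matrix. Hence $\|B\|^2\le\rho'^2+2t$, outside an event of probability $O(n^{-2})$.

Decompose $g\oplus h$ into a constant and two terms centered on the block, and expand the square. Averages over the block then satisfy
$$\operatorname{av}\,w(g\oplus h)^2\ge(1-\|B\|-o(1))\operatorname{av}\,(g\oplus h)^2 .$$
If $i,j$ lie in the same group, take $i'$ and $j'$ one from each of the other two groups, and write
$$g_i+h_j=(g_i+h_{j'})-(g_{i'}+h_{j'})+(g_{i'}+h_j).$$
Thus the unweighted averages over the diagonal blocks are controlled by those over the other six blocks. This proves (2.3).

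Now work on $\Omega_n$. Let $Q$ be the probability on the grid proportional to $w$. Its margins are within a factor two of $F_n$ and $G_n$, so by (2.3) its maximal correlation is at most $1-\kappa/4$. Let $P_1$ and $P_2$ be the conditional expectations under $Q$ given $x$ and given $y$. The normal equations are solved by
$$g=Qa+\sum_{t\ge0}(P_1P_2)^tP_1(a-P_2a),\qquad h=\sum_{t\ge0}(P_2P_1)^tP_2(a-P_1a).$$
The $t$-th terms are bounded by two and have $L_2(Q)$ norm at most $K(1-\kappa/4)^t\|a\|_n$. They are therefore also bounded by $K\sqrt n(1-\kappa/4)^t$. Summation gives the first part of (2.4), and interpolation between $L_2$ and $L_\infty$ gives the second. $\square$

The next lemma says that one extra, unpaired observation cannot be located from the marginal samples. We move it along an alternating path, as in the matching chains of Jerrum and Sinclair (1989). The second moment calculation is of the kind used for directed polymers (Bolthausen, 1989).

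**Lemma 3.** *Let $X_0\sim F$ be independent of $Z_1,\dots,Z_k$. Let $\mathcal N$ consist of the unordered sets $\{X_0,\dots,X_k\}$ and $\{Y_1,\dots,Y_k\}$. Let $p$ be the conditional law of $X_0$ given $\mathcal N$, and let $\alpha$ be uniform on $\{X_0,\dots,X_k\}$. Then*
$$\Delta=\sum_x\frac{(p(x)-\alpha(x))^2}{p(x)+\alpha(x)}\qquad\text{satisfies}\qquad \mathbb E\Delta\le KL^{-\gamma}\log n .$$

*Proof.* Let $T=O(\log n)$ be chosen below. Take disjoint sets $B_1,\dots,B_{T-1}\subset\{2,\dots,k\}$ of size $b=\lfloor(k-1)/T\rfloor$. With $i_0=0$ and $i_T=1$, define
$$\Lambda=b^{-(T-1)}\sum_{i_1\in B_1,\dots,i_{T-1}\in B_{T-1}}\ \prod_{t=1}^Tc(X_{i_{t-1}},Y_{i_t}).$$
The probability $\Lambda\cdot\mathbb P$ has the following description. The indices $i_t$ are chosen uniformly. The density of $X_0,Y_{i_1},X_{i_1},\dots,Y_1,X_1$ is the product of $c$ over consecutive terms. The other pairs are independent draws from $H$.

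Reversing the sequence preserves its density, preserves $\mathcal N$, and exchanges $X_0$ with $X_1$. So $(X_0,\mathcal N)$ and $(X_1,\mathcal N)$ have the same law under $\Lambda\cdot\mathbb P$.

Let $p'$ be the conditional law of $X_1$ given $\mathcal N$ under $\mathbb P$. By exchangeability, $\alpha=(p+kp')/(k+1)$. Convexity and the triangle inequality for the Hellinger distance give
$$\mathbb E\Delta\le2\,\mathbb E\sum_x\big(\sqrt p-\sqrt{p'}\big)^2\le8\,\mathbb E(\sqrt\Lambda-1)^2 .$$
Define $\bar\Lambda$ as $\Lambda$, with $\bar c$ in place of $c$. Telescoping the product gives $\mathbb E(\Lambda-\bar\Lambda)\le T\delta$. Therefore
$$\mathbb E(\sqrt\Lambda-1)^2\le2T\delta+2\,\mathbb E(\bar\Lambda-1)^2\le6T\delta+2(\mathbb E\bar\Lambda^2-1). \tag{2.6}$$

Let $\lambda_1(z,z')=\bar c(x,y')$, and let $\lambda_s$ be the $s$-th iterate of this kernel with respect to $H$. Then $\lambda_s\le L$, and its sections integrate to at most one. Hence the sections of $\lambda_s^2$ integrate to at most $L$. By Jensen's inequality,
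$$\iint\lambda_s^2\,dH\,dH\le\int\bar c^{\,2}\le KL^{1-\gamma}.$$
The sections of $\bar c$ have mean at most one and variance at most $L$. Bounding the inner factors of $\lambda_s$ by $c$, we get $\lambda_s\le1+L\rho^{2s-3}$ for $s\ge2$. Choose $s_*=O(\log n)$ such that $\lambda_s\le1+1/n$ for $s\ge s_*$. Put $j_0=\lceil2/\eta\rceil$ and $T=(j_0+1)s_*$.

Expand $\bar\Lambda^2$ as an average over two index sequences. Suppose that they agree at exactly $j$ prescribed interior times, which cut $[0,T]$ into pieces of lengths $s_0,\dots,s_j$. Such pairs of sequences form a proportion at most $b^{-j}$, and each contributes
$$\int\prod_{l=0}^j\lambda_{s_l}(z_l,z_{l+1})^2\,dH^{\otimes(j+2)} .$$
This integral is always at most $L^{j+1}$, and for $j=0$ it is at most $(1+1/n)^2$. If $1\le j\le j_0$, then some $s_l\ge s_*$. Bounding that factor by four and integrating the other $j$ factors gives $KL^{j-\gamma}$.

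There are at most $T^j$ choices of times, and $TL/b\le n^{-\eta}$ for large $n$. Thus
$$\mathbb E\bar\Lambda^2\le(1+1/n)^2+KL^{-\gamma}\sum_{j\ge1}n^{-\eta j}+L\sum_{j>j_0}n^{-\eta j}\le1+KL^{-\gamma}.$$
Insert this in (2.6). $\square$

We now reveal the pairs in the order $Z_n,Z_{n-1},\dots$, and put $\mathcal F_m=\sigma(\mathcal M_n,Z_{m+1},\dots,Z_n)$. The central step is that residuals are martingale differences up to $o(n^{-1/2})$. To prove it, we hide the two coordinates of the next pair in two disjoint parts of the sample. The two errors from Lemma 3 then multiply.

**Lemma 4.** *Let $r_1,\dots,r_N$ be arrays bounded by $R$. Suppose that, for every value of the marginal samples, all rows and columns of each $wr_l$ sum to zero. Put $\ell=\log(nN)$. Then for $2k<m\le n$,*
$$\mathbb E\max_l\big|\mathbb E[r_l(Z_m)\mid\mathcal F_m]\big|\le KR\,\ell\,n^{-1/2-\eta}.$$

*Proof.* Fix disjoint sets $I,J\subset\{1,\dots,m-1\}$ of size $k$, and write $I'=I\cup\{m\}$ and $J'=J\cup\{m\}$. Let $\mathcal G$ be generated by the pairs outside $I'\cup J'$ and by the unordered sets
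$$\mathcal N_1=(\{X_i\}_{i\in I'},\{Y_i\}_{i\in I}),\qquad \mathcal N_2=(\{X_j\}_{j\in J},\{Y_j\}_{j\in J'}).$$
Since $\mathcal G\supset\mathcal F_m$, it suffices to prove the bound with $\mathcal G$ in place of $\mathcal F_m$.

Let $\mathbb P_0$ be the law under which $Z_m\sim F\otimes G$ and the other pairs are unchanged, so that $d\mathbb P/d\mathbb P_0=c(Z_m)$. Under $\mathbb P_0$, the three collections $(X_m,(Z_i)_{i\in I})$, $(Y_m,(Z_j)_{j\in J})$ and the remaining pairs are independent. So the conditional law of $Z_m$ given $\mathcal G$ is a product $p\otimes q$, where $p$ depends only on $\mathcal N_1$ and $q$ only on $\mathcal N_2$. Lemma 3 applies to both. Write $\alpha,\beta$ for the corresponding uniform laws, and $\Delta_1,\Delta_2$ for the discrepancies.

Put $b_l=wr_l$, and write $b_l(\mu,\nu)=\int b_l\,d(\mu\otimes\nu)$. By Bayes' formula and Lemma 1,
$$\mathbb E\max_l\big|\mathbb E[r_l(Z_m)\mid\mathcal G]\big|=\mathbb E_0\max_l\big|\mathbb E_0[(cr_l)(Z_m)\mid\mathcal G]\big|\le KRL^{-\gamma}+\mathbb E_0\max_l|b_l(p,q)| .$$
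We bound the four terms of
$$b_l(p,q)=b_l(\alpha,\beta)+b_l(p-\alpha,\beta)+b_l(\alpha,q-\beta)+b_l(p-\alpha,q-\beta).$$

*The last term.* As functions of $(x,y)$,
$$2|p-\alpha|\,|q-\beta|\le\frac{(p-\alpha)^2}{p+\alpha}(q+\beta)+\frac{(q-\beta)^2}{q+\beta}(p+\alpha).$$
The random measure $q+\beta$ is independent of $\mathcal N_1$ and has mean $2G$, and symmetrically for $p+\alpha$. Since the sections of $w$ integrate to one, this term contributes at most $R\,\mathbb E_0(\Delta_1+\Delta_2)\le KR\ell L^{-\gamma}$.

*Two sampling bounds.* Let $s(x)=\max_l|\int b_l(x,y)\,d\beta(y)|$. By exchangeability, the $\mathbb P_0$-expectations of $\max_l|b_l(\alpha,\beta)|$, $s(X_m)^2$ and $\sum_is(X_i)^2$ are the same for all disjoint $k$-subsets $I,J$ of $\{1,\dots,n\}\setminus\{m\}$. To bound them, we may draw $(I,J)$ uniformly, independently of the sample.

Put $\theta=k/(n-1)$, $\xi_i=\mathbb I\{i\in I'\}-\theta$ and $\xi_j'=\mathbb I\{j\in J'\}-\theta$. The zero row and column sums give
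$$(k+1)s(X_i)=\max_l\Big|\sum_jb_{l,ij}\xi_j'\Big|,\qquad (k+1)^2b_l(\alpha,\beta)=\sum_{i,j}b_{l,ij}\xi_i\xi_j' .$$

Suppose first that the indices other than $m$ are assigned independently to $I$, to $J$ or to neither, with probabilities $\theta,\theta,1-2\theta$. Martingale differences satisfy $\|\sum D_i\|_\ell^2\le(\ell-1)\sum\|D_i\|_\ell^2$ for $\ell\ge2$ (Rio, 2009). Apply this once to a linear form, and twice to each triangular half of a bilinear form. For deterministic coefficients we obtain
$$\Big\|\sum_jv_j\xi_j'\Big\|_\ell\le2\sqrt\ell\,\Big(\sum_jv_j^2\Big)^{1/2},\qquad \Big\|\sum_{i\ne j;\ i,j\ne m}v_{ij}\xi_i\xi_j'\Big\|_\ell\le2\ell\,\Big(\sum_{i,j}v_{ij}^2\Big)^{1/2}. \tag{2.7}$$
The uniform choice of $(I,J)$ arises by conditioning on $|I|=|J|=k$. This is a mode of the multinomial law, so it has probability at least $n^{-2}$. Conditioning and maximizing over $N$ forms therefore multiply the bounds (2.7) by at most $(n^2N)^{1/\ell}\le e^2$.

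*The first term.* By Lemma 1,
$$\mathbb E_0\sum_{i,j}w_{ij}^2\le Kn^2L^{1-\gamma},\qquad \mathbb E_0\sum_j\big(w_{mj}^2+w_{jj}+w_{mj}+w_{jm}\big)\le KnL^{1-\gamma}.$$
Use (2.7) given the sample, and bound the terms with $i=j$, $i=m$ or $j=m$ by their absolute values. With (2.1), this gives
$$\mathbb E_0\max_l|b_l(\alpha,\beta)|\le KR\ell\,nL^{1-\gamma}/k^2\le KR\ell L^{-\gamma}.$$

*The mixed terms.* By the Cauchy–Schwarz inequality,
$$\max_l|b_l(p-\alpha,\beta)|^2\le\Delta_1\int s^2\,d(p+\alpha).$$
The function $s$ is $\mathcal G$-measurable. Hence (2.7) and (2.1) give
$$\mathbb E_0\int s^2\,d(p+\alpha)\le\mathbb E_0\,s(X_m)^2+\frac1k\,\mathbb E_0\sum_is(X_i)^2\le KR^2\ell\,\frac{n^2L^{1-\gamma}}{k^3}\le KR^2\ell L^{-\gamma}.$$
By Lemma 3, this term also contributes at most $KR\ell L^{-\gamma}$. The other mixed term is symmetric. Since $L^{-\gamma}=n^{-1/2-\eta}$, the lemma follows. $\square$

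Call $\varphi\in C^3(\mathbb R^N)$ a *test function* if $\sum_{l_1,\dots,l_j}|\partial_{l_1}\cdots\partial_{l_j}\varphi|\le1$ everywhere, for $j=1,2,3$. It may depend measurably on $(F_n,G_n)$. We can now prove the main result.

**Theorem 5.** *Assume (A). Let $n\ge2$, and let $a_1,\dots,a_N$ be any arrays bounded by one. Given the sample, let $\Gamma$ be a centered Gaussian vector with covariances $\sigma_n(a_l,a_{l'})$. Then, for every test function $\varphi$,*
$$\mathbb E\,\Big|\,\mathbb E\big[\varphi(S_n(a_1),\dots,S_n(a_N))\mid\mathcal M_n\big]-\mathbb E\big[\varphi(\Gamma)\mid\mathcal M_n\big]\Big|\le K\,n^{-\eta/2}\log^4(nN).$$

*Proof.* Write $|\cdot|$ for the maximum norm, $\ell=\log(nN)$, and $\Sigma$ for the covariance matrix of $\Gamma$. The function $\varphi$ is 1-Lipschitz, $|S_n(a_l)|\le2\sqrt n$, and $\mathbb E[|\Gamma|\mid\mathcal M_n]\le K\sqrt{L\ell}$. These bounds dispose of small $n$ and of the event $\Omega_n^c$.

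Let $r=(r_1,\dots,r_N)$ be the vector of residuals, and set $r$ and $\Sigma$ equal to zero off $\Omega_n$. By Lemma 2, $|r|\le K\log n$. Lemma 4 gives, for $m>2k$,
$$\mathbb E\big|\mathbb E[r(Z_m)\mid\mathcal F_m]\big|\le K\ell^2n^{-1/2-\eta}. \tag{2.8}$$
Put $W=n^{-1/2}\sum_mr(Z_m)$. Because $H_n(g\oplus h)$ is $\mathcal M_n$-measurable, the vector $(S_n(a_l))_l$ equals $W-\mathbb E[W\mid\mathcal M_n]$ on $\Omega_n$. By (2.8) with $m=n$,
$$\mathbb E\big|\mathbb E[W\mid\mathcal M_n]\big|\le K\ell^2n^{-\eta}. \tag{2.9}$$
So it is enough to compare $W$ with $\Gamma$.

To handle second moments, decompose each product $r_lr_{l'}$ as its residual plus its fit $g\oplus h$. All parts are bounded by $K\log^3n$, and Lemma 4 applies to the residuals. For the fit,
$$\mathbb E[g(X_m)+h(Y_m)\mid\mathcal F_m]=\frac1m\sum_{i\le m}\big(g(X_i)+h(Y_i)\big).$$
Given $\mathcal M_n$, each of the two sums is over a sample drawn without replacement. By the inequality of Hoeffding (1963), the expected maximal deviation from $F_ng+G_nh$ is at most $K\ell^{7/2}k^{-1/2}$. By (2.2), $F_ng+G_nh$ is within $K\ell^3n^{-\eta}$ of $\langle g\oplus h,1\rangle_n=\langle r_l,r_{l'}\rangle_n$. Hence, for $m>2k$,
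$$\mathbb E\big|\mathbb E[r(Z_m)r(Z_m)^t\mid\mathcal F_m]-\Sigma\big|\le K\ell^4n^{-\eta}. \tag{2.10}$$

We now use Lindeberg's method. Given the sample, let $\Gamma_1,\dots,\Gamma_n$ be independent $N(0,\Sigma)$ vectors. For $m>2k$, put
$$U_m=n^{-1/2}\Big(\sum_{j>m}r(Z_j)+\sum_{2k<j<m}\Gamma_j\Big).$$
Given $\mathcal F_m$, the vector $U_m$ is independent of $(Z_m,\Gamma_m)$. Expand
$$\varphi\big(U_m+n^{-1/2}r(Z_m)\big)-\varphi\big(U_m+n^{-1/2}\Gamma_m\big)$$
to second order around $U_m$, and take its conditional expectation given $\mathcal F_m$. By (2.8) and (2.10), the result has $L_1$ norm at most $K(\ell^4n^{-1-\eta}+\ell^3n^{-3/2})$. The differences telescope, so replacing all terms with $m>2k$ by Gaussian ones costs at most $K\ell^4n^{-\eta}$.

By exchangeability, the sum of $r(Z_m)$ over $m\le2k$ has the same law as the sum over $m>n-2k$. Azuma's inequality and (2.8) thus give
$$\mathbb E\Big|n^{-1/2}\sum_{m\le2k}r(Z_m)\Big|\le K\ell^{3/2}\sqrt{k/n}+K\ell^2n^{-\eta}\le K\ell^2n^{-\eta/2}.$$
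The corresponding Gaussian sum satisfies the same bound. $\square$

In particular, let $a_n$ be uniformly bounded arrays with $\sigma_n(a_n,a_n)$ bounded away from zero. Then the conditional law of $S_n(a_n)/\sigma_n(a_n,a_n)^{1/2}$ tends to $N(0,1)$ in probability. This applies to every rank statistic $n^{-1}\sum_iJ_n(F_n(X_i),G_n(Y_i))$ with uniformly bounded scores. Rescaling $\varphi$ extends it to scores bounded by a power of $\log n$, such as normal scores.

Centering at $\int J\,dC$ is impossible in this generality. The indicator of $\mathbb Q^2$ has integral zero under every copula, and equals one at all normalized ranks.

## 3. Weak convergence of copula processes with arbitrary marginal estimators

A sequence of countable families of arrays $\{a_{n,t}\}_t$, bounded by one, is called *polynomial* if its $L_2(Q)$ covering numbers are at most $(A/\varepsilon)^v$ for $0<\varepsilon\le1$ and all probabilities $Q$ on the grid. Here $A$ and $v$ depend neither on $n$ nor on the sample. This restricts the index $t$ for a given sample. It places no restriction on how the arrays vary with the marginal samples.

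**Lemma 6.** *Assume (A). If $\{a_{n,t}\}$ is polynomial and $\sup_t\|a_{n,t}\|_n\xrightarrow{P}0$, then $\mathbb E\sup_t|S_n(a_{n,t})|\to0$.*

*Proof.* Select greedily a maximal $n^{-2}$-separated subfamily in $L_2(F_n\otimes G_n)$. It has at most $N=n^{O(1)}$ members $a_l$, and approximates every member of the family within $1/n$ on the whole grid. It suffices to treat this subfamily.

As in Chernozhukov, Chetverikov and Kato (2013), use the smooth maximum
$$\varphi(z)=\beta^{-1}\log\sum_l\big(e^{\beta z_l}+e^{-\beta z_l}\big),\qquad \beta=\log^2n .$$
It differs from $\max_l|z_l|$ by at most $\beta^{-1}\log(2N)\to0$, and $\varphi/(K\beta^2)$ is a test function. By Theorem 5,
$$\mathbb E\max_l|S_n(a_l)|\le\mathbb E\max_l|\Gamma_l|+o(1).$$
The increments of $\Gamma$ have standard deviations at most $\|a_l-a_{l'}\|_n$. On $\Omega_n$, Dudley's inequality therefore bounds $\mathbb E[\max_l|\Gamma_l|\mid\mathcal M_n]$ by a constant times
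$$\int_0^{\tau_n}\sqrt{\log(4/\varepsilon)}\,d\varepsilon,\qquad \tau_n=\sup_t\|a_{n,t}\|_n\le\sqrt2 .$$
This tends to zero in mean. The event $\Omega_n^c$ is negligible, as before. $\square$

Let $\widehat F$ and $\widehat G$ be maps into $\mathbb R^{d'}$ and $\mathbb R^{d''}$ that depend measurably on $(F_n,G_n)$, and let $d=d'+d''$. We require only the following.

**(C)** *There are fixed measurable maps $F_0$ and $G_0$ into $[0,1]^{d'}$ and $[0,1]^{d''}$ such that each coordinate of $(F_0(X),G_0(Y))$ has a continuous distribution, and*
$$\widehat F(X_1)-F_0(X_1)\xrightarrow{P}0,\qquad \widehat G(Y_1)-G_0(Y_1)\xrightarrow{P}0 .$$

The limits need not be the true margins, so misspecified marginal models are allowed. For $t=(u,v)\in[0,1]^d$, put
$$f_t(x,y)=\mathbb I\{F_0(x)\le u,\ G_0(y)\le v\},\qquad C(t)=Hf_t .$$
Define $\hat f_t$ in the same way from $\widehat F$ and $\widehat G$, so that (1.1) reads $\widehat C_n(t)=H_n\hat f_t$.

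For $f\in L_2(H)$, let $f^\perp$ be $f$ minus its projection on the closure of the additive functions. Conditional weak convergence is understood as for the bootstrap: the conditional bounded Lipschitz distance tends to zero in outer probability.

**Theorem 7.** *Assume (A) and (C). Conditionally on $\mathcal M_n$, the process*
$$\sqrt n\,\big(\widehat C_n-\mathbb E[\widehat C_n\mid\mathcal M_n]\big)$$
*converges weakly in $\ell^\infty([0,1]^d)$ to a tight centered Gaussian process with covariance $H(f_s^\perp f_t^\perp)$.*

*Proof.* The process is $t\mapsto S_n(\hat f_t)$. By right continuity, we may take suprema over rational $t$. Orthants form a Vapnik–Chervonenkis class, and so do their preimages under any given map. Hence $\{\hat f_t-f_t\}$ and $\{f_s-f_t:|s-t|<\delta_n\}$ are polynomial.

For each coordinate $j$ and each $\varepsilon>0$,
$$\big|\mathbb I\{\widehat F_j\le u_j\}-\mathbb I\{F_{0j}\le u_j\}\big|\le\mathbb I\{|\widehat F_j-F_{0j}|>\varepsilon\}+\mathbb I\{|F_{0j}-u_j|\le\varepsilon\}. \tag{3.1}$$
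By (C) and the Glivenko–Cantelli theorem, the $F_n$-mean of the left side tends to zero in probability, uniformly in $u_j$. The same holds for $\widehat G$. With (2.2), we get
$$\sup_t\|\hat f_t-f_t\|_n\xrightarrow{P}0 . \tag{3.2}$$
Similarly, $\sup_{|s-t|<\delta_n}\|f_s-f_t\|_n\xrightarrow{P}0$ whenever $\delta_n\to0$. By Lemma 6, we may replace $\hat f_t$ by $f_t$, and $t\mapsto S_n(f_t)$ is asymptotically equicontinuous in mean. Markov's inequality makes both statements conditional.

By Theorem 5 and polarization, it remains to show that $\sigma_n(f,f)\xrightarrow{P}H(f^\perp)^2$ for fixed bounded $f$. Subtracting a bounded additive function changes neither side, so we may assume $\|f-f^\perp\|_{L_2(H)}\le\varepsilon$. Lemma 1 gives
$$\mathbb E\Big|\frac1n\sum_jw_{ij}f_{ij}-\mathbb E[f(Z_i)\mid X_i]\Big|=O\big(\sqrt{L/n}+L^{-\gamma}\big)\to0,$$
and similarly for columns. Applied to $f^2$, this shows that $\|f\|_n^2\xrightarrow{P}Hf^2$.

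Applied to $f$, it shows that the row means and the column means of $wf$, which are bounded on $\Omega_n$, each have mean square at most $\varepsilon^2+o_P(1)$. Let $e=g\oplus h$ be the fit of $f$, normalized by $F_ng=G_nh$. Since $\|e\|_n^2=\langle e,f\rangle_n$, the Cauchy–Schwarz inequality and (2.3) give $\|e\|_n^2\le2\varepsilon^2/\kappa+o_P(1)$. Finally, $\sigma_n(f,f)=\|f\|_n^2-\|e\|_n^2$, and $\varepsilon$ is arbitrary. $\square$

The limit depends on the estimators only through $F_0$ and $G_0$. Its covariance is the one found by Bickel, Ritov and Wellner (1991) for efficient estimation with *known* margins. Thus the whole first order effect of estimating the margins lies in the conditional mean, and is asymptotically independent of the Gaussian part.

## 4. Expansion around the true copula

We now make the centering explicit. Put
$$V_na=\frac1{n^2}\sum_{i\ne j}c(X_i,Y_j)\,a(X_i,Y_j),$$
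and consider the following condition, with $\gamma$ as in (A).

**(B)** $\displaystyle\int\Big(\int c^2\,dG\Big)^\gamma dF+\int\Big(\int c^2\,dF\Big)^\gamma dG<\infty .$

By Jensen's inequality, (B) implies the moment condition in (A). All examples in the Introduction satisfy (B) for every $\gamma<1$.

**Theorem 8.** *Assume (A) and (B). If $\{a_{n,t}\}$ is polynomial and $\sup_tV_na_{n,t}^2\xrightarrow{P}0$, then*
$$\sup_t\sqrt n\,\big|(H_n-V_n)a_{n,t}\big|\xrightarrow{P}0 . \tag{4.1}$$
*In particular, under (C), uniformly in $t$,*
$$\sqrt n(\widehat C_n-C)(t)=\sqrt n(H_n-H)f_t+\sqrt n\,V_n(\hat f_t-f_t)+o_P(1). \tag{4.2}$$

*Proof.* By Lemma 1,
$$\mathbb E\sup_{|a|\le1}|V_na-\langle a,1\rangle_n|\le\int|w-c|+\frac1n\int cw=o(n^{-1/2}).$$
So we may replace $V_na$ by $\langle a,1\rangle_n$, and $\sup_t\|a_{n,t}\|_n\xrightarrow{P}0$. We may also work on $\Omega_n$, with the finite subfamily from the proof of Lemma 6. If $a$ has fit $g\oplus h$, then
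$$H_na-\langle a,1\rangle_n=H_nr_a+\frac1n\sum_ig(X_i)(1-w_{i\cdot})+\frac1n\sum_jh(Y_j)(1-w_{\cdot j}).$$
The first term is uniformly $o_P(n^{-1/2})$, by Lemma 6 and (2.9).

For the second, write $w_{i\cdot}-1=\zeta_i+(w_{ii}-1)/n$. By (2.4), the diagonal part contributes $O_P(n^{-1}L^{1-\gamma}\log n)=o_P(n^{-1/2})$. Moreover,
$$\mathbb E[\zeta_i^2\mid X_i]\le\frac Kn\int c(X_i,y)^2\,dG(y),$$
so (B) gives $\mathbb E|\zeta_i|^{2\gamma}\le Kn^{-\gamma}$. Apply Hölder's inequality and (2.4) with $s=2\gamma/(2\gamma-1)$. The $\zeta_i$ then contribute at most $\|a\|_n^{2/s}\,O_P(n^{-1/2})$, uniformly in $a$. The third term is symmetric.

This proves (4.1), and (4.2) follows from (3.2). $\square$

Had the margins been estimated from an independent sample, (4.2) would hold with $\int(\hat f_t-f_t)\,c\,dF\,dG$ in place of $V_n(\hat f_t-f_t)$. Reusing the sample only replaces $F$ and $G$ by their empirical versions.

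The effects of the two estimators separate under a product rate condition. Put
$$e_u=\mathbb I\{\widehat F\le u\}-\mathbb I\{F_0\le u\},\qquad e_v'=\mathbb I\{\widehat G\le v\}-\mathbb I\{G_0\le v\}.$$

**Corollary 9.** *Assume (A) and (C), that $c$ is bounded, and that $\sup_uF_n|e_u|\cdot\sup_vG_n|e_v'|=o_P(n^{-1/2})$. Then, uniformly in $(u,v)$,*
$$\begin{aligned}\sqrt n(\widehat C_n-C)(u,v)={}&\sqrt n(H_n-H)f_{u,v}+\sqrt n\int e_u(x)\,\mathbb P\{G_0(Y)\le v\mid X=x\}\,dF_n(x)\\&+\sqrt n\int e_v'(y)\,\mathbb P\{F_0(X)\le u\mid Y=y\}\,dG_n(y)+o_P(1).\end{aligned}$$

*Proof.* In (4.2), write
$$\hat f_t-f_t=e_u\,\mathbb I\{G_0\le v\}+\mathbb I\{F_0\le u\}\,e_v'+e_ue_v'.$$
The last term is negligible, because $|V_n(e_ue_v')|\le\|c\|_\infty F_n|e_u|\,G_n|e_v'|$. By Theorem 2.14.1 of Van der Vaart and Wellner (1996), applied given $X_i$,
$$\sup_v\Big|\frac1n\sum_{j\ne i}c(X_i,Y_j)\,\mathbb I\{G_0(Y_j)\le v\}-\mathbb P\{G_0(Y)\le v\mid X=X_i\}\Big|$$
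has second moment $O(1/n)$. The error in the first term is therefore at most $(F_n|e_u|)^{1/2}O_P(n^{-1/2})$, which is negligible by (3.1). The second term is symmetric. $\square$

For ordinary ranks, the two conditional probabilities are the partial derivatives of $C$. The two integrals thus generalize the familiar correction terms in the limit of the empirical copula process.

The next result shows that the exponent $1/2$ in (B) cannot be lowered.

**Theorem 10.** *There is a copula density with $\rho=1/2$, satisfying the inequality in (B) for every $\gamma<1/2$, for which (4.1) fails along a single sequence of arrays with $|a_n|\le1$ and $V_na_n^2\to0$.*

*Proof.* Partition $[0,1]$ into intervals $I_l$ of lengths $\lambda_l=1/(l(l+1))$, and let
$$c=\frac12+\frac12\sum_l\lambda_l^{-1}\,\mathbb I_{I_l\times I_l}.$$
Then $\rho=1/2$, and $\int c(x,y)^2\,dy\le1/\lambda_l$ for $x\in I_l$. This gives the moment condition.

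Put $a_n(x,y)=1$ if, for some $l\in[\sqrt n,2\sqrt n]$, $x$ is the only $X$-value and $y$ the only $Y$-value in $I_l$. Put $a_n(x,y)=0$ otherwise. For these $l$ and large $n$, we have $t=n\lambda_l\in[1/5,1]$.

Consider the numbers of pairs with both coordinates, only the first, and only the second in $I_l$. They are asymptotically independent Poisson variables with mean $t/2$, uniformly in $l$. The interval $I_l$ makes bounded contributions to $nH_na_n$ and $nV_na_n$, with respective means
$$\frac t2\,e^{-3t/2}+o(1)\qquad\text{and}\qquad\frac1{2t}\cdot\frac{t^2}4\,e^{-3t/2}+o(1).$$
Hence $V_na_n^2=O(n^{-1/2})$, whereas $\sqrt n(H_n-V_n)a_n$ is bounded and has mean bounded away from zero. $\square$

This example concerns the explicit centering only. We do not know whether arbitrary bounded arrays, centered at $\overline H_na$, obey a central limit theorem for every $H$.

## Appendix

For fixed scores, (A) is not needed. Let $H$ be any law with atomless margins. Let $D$ be an $F\otimes G$-null set carrying the singular part of $H$, and let $c$ be the density of the absolutely continuous part, with $c=0$ on $D$.

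Let $\mathcal A$ be the closed subspace of $L_2(H)$ spanned by the functions of $x$, the functions of $y$, and the functions vanishing off $D$. Write $f^\perp$ for the projection of $f$ on $\mathcal A^\perp$. This agrees with Section 3 when $H$ has no singular part.

**Theorem 11.** *For every $f\in L_2(H)$, we have $S_n(f)-\sqrt nH_nf^\perp\to0$ in $L_1$, and the conditional law of $S_n(f)$ given $\mathcal M_n$ tends in probability to $N(0,H(f^\perp)^2)$.*

*Suppose in addition that $X$ and $Y$ are real, and that $\widehat F,\widehat G$ are uniformly consistent, $\mathcal M_n$-measurable distribution functions. Then the conclusion of Theorem 7 holds for the estimator $H_n(\widehat F^-,\widehat G^-)$, with $F_0=F$ and $G_0=G$, whatever the copula.*

*Proof.* Almost surely, $(X_i,Y_j)\notin D$ for all $i\ne j$. So the pairs in $D$ can be read from the marginal samples, and $H_nf$ is almost surely $\mathcal M_n$-measurable for $f\in\mathcal A$. It suffices to treat a set of centered functions whose closure contains $\mathcal A^\perp$. We use an exchange argument in the manner of Stein (1986).

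For $j\ge2$ and $z=(z_1,\dots,z_j)$, let $\tau z$ have the pairs $(x_i,y_{i+1})$, with indices modulo $j$. Put $\pi(z)=\prod_ic(z_i)$. For bounded measurable $\psi$, define
$$\omega=\psi\,\frac{\pi\wedge(\pi\circ\tau)}{\pi},\qquad \omega'=(\psi\circ\tau^{-1})\,\frac{\pi\wedge(\pi\circ\tau^{-1})}{\pi},$$
with value zero where $\pi=0$. If $Z=(Z_1,\dots,Z_j)$, a change of variables gives
$$\mathbb E[\omega(Z)\Phi(\tau Z)]=\mathbb E[\omega'(Z)\Phi(Z)]. \tag{A.1}$$
Let $f_\psi(z)=\sum_i\mathbb E[(\omega-\omega')(Z)\mid Z_i=z]$, which is bounded and centered. For $f\in L_2(H)$, put $\nabla f(z)=\sum_i\{f(z_i)-f((\tau z)_i)\}$. By (A.1),
$$H(f_\psi f)=\mathbb E[(\omega\nabla f)(Z)]. \tag{A.2}$$

Let $f$ be a finite linear combination of such functions $f_\psi$, with $j$ varying, and put $W=\sqrt nH_nf$. Let $\xi$ be $\mathcal M_n$-measurable with $|\xi|\le1$. Re-pairing by $\tau$ leaves $\xi$ unchanged and lowers $W$ by $n^{-1/2}\nabla f(Z)$. By (A.1), uniformly in $\xi$ and for bounded $t$,
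$$\sqrt n\,\mathbb E\big[\xi\,(\omega-\omega')(Z)\,e^{itW}\big]=it\,\mathbb E\big[\xi\,(\omega\nabla f)(Z)\,e^{itW}\big]+O(n^{-1/2}).$$
By symmetry, both kernels may be replaced by their $U$-statistics. Use the Hájek projection on the left, and the law of large numbers and (A.2) on the right. Taking linear combinations gives
$$\mathbb E[\xi We^{itW}]=it\,Hf^2\ \mathbb E[\xi e^{itW}]+O(n^{-1/2}).$$
At $t=0$, this shows that $\mathbb E[W\mid\mathcal M_n]\to0$ in $L_1$. Solving the differential equation in $t$ shows that $\mathbb E[e^{itW}\mid\mathcal M_n]\to\exp(-t^2Hf^2/2)$ in $L_1$.

It remains to prove that any $f$ orthogonal to all $f_\psi$ lies in $\mathcal A$. Let $E=\{c>0\}$. In what follows, null sets refer to products of $F$ and $G$. A *path* is a sequence $x_0,y_1,x_1,y_2,\dots$ whose consecutive terms form pairs in $E$. Its *value* is
$$f(x_0,y_1)-f(x_1,y_1)+f(x_1,y_2)-\cdots .$$
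By (A.2), almost every cycle has value zero. By Fubini's theorem, for almost every $x_0$ and almost every endpoint, almost all paths between them have the same value, whatever their lengths.

Fix such an $x_0$. Call an endpoint *reachable* if it is adjacent to $x_0$, or if the paths of some length leading to it have positive measure. Denote the common value by $-g(x)$ or $h(y)$, according to the type of the endpoint. Adding one step shows that, for almost every $(x,y)\in E$, $x$ is reachable if and only if $y$ is, and in that case $f(x,y)=g(x)+h(y)$.

If $E$ is not null, a suitable $x_0$ thus gives a piece of $E$ of positive measure on which $f$ is additive, and which shares no rows or columns with the rest of $E$. Countably many such pieces exhaust $E$. So $f=g\oplus h$ almost everywhere on $E$, for measurable $g$ and $h$. Truncate both to $[-M,M]$. The truncated sums are bounded by $|f|$ on $E$ and converge to $f$ there. Since $H$ is carried by $E\cup D$, we conclude that $f\in\mathcal A$. This proves the first assertion.

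For the second, note that almost surely $H_n(\widehat F^-(u),\widehat G^-(v))=H_nf_{\hat t}$, where $\hat t=(F\widehat F^-(u),G\widehat G^-(v))$. The point $\hat t$ is $\mathcal M_n$-measurable and tends to $(u,v)$ uniformly, in probability. By Jensen's inequality,
$$\mathbb E\sup_{|s-t|<\delta}|S_n(f_s-f_t)|\le2\,\mathbb E\sup_{|s-t|<\delta}\big|\sqrt n(H_n-H)(f_s-f_t)\big|.$$
The right side tends to zero as $n\to\infty$ and then $\delta\to0$. Conditional finite dimensional convergence follows from the first assertion and the Cramér–Wold device. $\square$

Taking $\widehat F=F_n$ and $\widehat G=G_n$ gives the ordinary empirical copula. The non-Gaussian behavior found by Fermanian, Radulović and Wegkamp (2002, Theorem 5) therefore comes entirely from its conditional mean given the marginal samples.
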